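\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\begin{document}

\title{Three Items Identify the Distribution of\\ Individualized Coefficient Alpha}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Summary.} We study whether one administration of a short test can reveal how reliability varies from subject to subject. Each subject has an unobserved true score and an unobserved error scale, with arbitrary joint distribution. Each item has an unknown intercept, loading and error distribution. Assuming no moments beyond the second, we prove that three items identify every moment of the individual error variance, and hence whether reliability is homogeneous. Under a light-tail or a nonvanishing condition, they identify the whole distribution of the individualized coefficient alpha. A further condition, automatic for bounded scores, identifies the entire model. This extends Kotlarski's lemma to an unobserved random scale. Two items do not even identify homogeneity. The proof gives closed-form estimating equations and a test of homogeneity. For bounded scores, the test has the optimal detection rate, and the distribution of alpha is estimated at the minimax rate $1/\log n$.

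\medskip
\noindent{\bf Keywords:} reliability, coefficient alpha, unobserved heterogeneity, Kotlarski's lemma, estimating equation, minimax rate, hypothesis testing.

\section{Introduction}
Coefficient alpha (Cronbach, 1951\cite{cron}) describes the reliability of a test by one number for a whole population. It has long been argued that reliability also belongs to persons, since some respond more consistently than others (Lumsden, 1977\cite{lums}). Liu, Hu and Zhou (2017\cite{liu}) defined an individualized coefficient alpha and related it to covariates through three sets of estimating equations. In a health literacy study with three scores per subject, they found no significant covariate and read this as homogeneity of alpha. Such a regression sees only the average error variance at each covariate value. Mixed-effects location-scale models give each subject an unobserved error variance (Hedeker, Mermelstein and Demirtas, 2008\cite{hede}; Williams, Martin and Rast, 2022\cite{will}), and Gu and Koenker (2017\cite{gu}) leave its distribution unspecified. These methods take the errors to be normal. That assumption matters, because a large gap between two scores may come either from an inconsistent subject or from a heavy-tailed error.

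The existing theory for unknown error distributions does not separate these two explanations in so short a test. The lemma of Kotlarski (1967\cite{kotl}) and its extensions (Evdokimov and White, 2012\cite{evdo}; Arellano and Bonhomme, 2012\cite{arel}; Gaillac and Gautier, 2021\cite{gail}) allow no unobserved scale shared by the errors. Hu and Schennach (2008\cite{hu}) and Botosaru and Sasaki (2018\cite{bosa}) let the dispersion depend on the latent level, but not on a second latent variable. With two latent variables, the usual spectral argument takes five scores and completeness conditions (compare Freyberger, 2018\cite{frey}). Arguments that eliminate location and scale by invariance use six identically distributed scores (Prokhorov, 1965\cite{prok}; see also Zinger and Kagan, 1977\cite{zing}). Unobserved variance heterogeneity has also been studied in dynamic models of earnings (Meghir and Pistaferri, 2004\cite{megh}; Almuzara, 2020\cite{almu}; Botosaru, 2023\cite{boto}). We know of no published result for three scores in which both the latent distribution and the error distributions are unspecified.

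In this article we show that three items are enough and that two are not. The difficulty is that three items do not contain two disjoint pairs, so they do not give two independent measurements of a subject's scale. We make a single pair serve twice. Its absolute difference $D$ measures the scale. After weighting by a power $D^z$ and correcting by a multiple of $D$, the same pair measures the true score without bias. Comparison with the remaining item then gives a difference equation for the Mellin transform of the scale.

Sections \ref{sec_not} and \ref{sec_model} give the notation and the model. Section \ref{sec_id} proves the identification theorem and shows its limits. Section \ref{sec_est} constructs the estimators, and Section \ref{sec_asy} establishes their asymptotic normality and optimal rates. Section \ref{sec_dis} states what remains open.

\section{Notation}\label{sec_not}
Write $Y_{ip}$ for the score of subject $p\in\{1,\dots,n\}$ on item $i\in\{1,\dots,k\}$, and ${\bf Y}_p=(Y_{1p},\dots,Y_{kp})^T$. Subjects are independent and identically distributed, and we omit $p$ when no confusion arises. The imaginary unit is $\ii$, and $W_1$ is the Wasserstein distance of order one.

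For a random variable $U\ge0$, let $M_U(z)=\E U^z$ be its Mellin transform, with the convention $0^z=0$ for every $z$. The function $y\mapsto M_U(\ii y)$ is the Fourier transform of the law of $\log U$ on $\{U>0\}$, so it determines the law of $U$. If $0<\E U^2<\infty$, then $M_U$ is continuous on the strip $\mathbb S=\{0\le{\rm Re}\,z\le2\}$ and analytic inside it. Moreover,
\begin{equation}
\{y:M_U(x+\ii y)\neq0\}\ \text{is open and dense for each }x\in[0,2].
\label{dense}
\end{equation}
Otherwise $M_U$ would vanish on a segment, and hence everywhere by the identity theorem (after Schwarz reflection if $x=0$ or $2$). By (\ref{dense}), a factor $M_U(x+\ii y)$ can be cancelled from an identity between continuous functions of $y$.

We call $U$ \emph{determinate} if all its moments are finite and no other law on $[0,\infty)$ has the same moments.

\section{Model}\label{sec_model}
We consider the congeneric model with a subject-specific error scale,
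\begin{equation}
Y_{ip}=a_i+\lambda_i(T_p+\sigma_p\eps_{ip}),\qquad \lambda_i>0,\quad\sigma_p\ge0.
\label{model}
\end{equation}
The pair $(T,\sigma)$ and the errors $\eps_1,\dots,\eps_k$ are mutually independent, and
\begin{equation}
\E T=0,\quad \E T^2=\E\sigma^2=1,\quad \E\eps_i=0,\quad 0<v_i:=\E\eps_i^2<\infty.
\label{norm}
\end{equation}
The conditions on $T$ and $\sigma$ fix the origin and units. A \emph{model} consists of the $a_i$, the $\lambda_i$, the law of $(T,\sigma)$ and the laws of the $\eps_i$. The scale may depend on the true score in any way. The errors may be skewed or discrete, and their laws may differ between items.

We define the individualized coefficient alpha by
\begin{equation}
\alpha_p=\alpha(\sigma_p^2),\qquad
\alpha(s)=\frac{k}{k-1}\cdot\frac{\sum_{i\ne l}\lambda_i\lambda_l}{(\sum_i\lambda_i)^2+s\sum_i\lambda_i^2v_i}\in(0,1].
\label{alpha}
\end{equation}
This is the alpha that the test would have if everyone had the error variances of subject $p$. The ordinary coefficient is $\alpha(1)$. When the loadings are equal, $\alpha_p$ is the usual person-specific reliability of the total score.

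To compare with Liu, Hu and Zhou (2017\cite{liu}), let ${\bf W}$ be covariates such that the errors are independent of $(T,\sigma,{\bf W})$ and $\Var(T|{\bf W})=1$. Their coefficient, computed conditionally on ${\bf W}$, is the two-item version of (\ref{alpha}) at $s=\E[\sigma^2|{\bf W}]$. It can be constant while $\alpha_p$ varies widely. Our targets are:
\begin{itemize}
\item The moments $m_j=\E\sigma^{2j}$. Reliability is homogeneous exactly when $m_2=1$.
\item The distribution $F$ of $\alpha_p$.
\item The best predictor $\E[\alpha_p|{\bf Y}_p]$ of a subject's own alpha.
\end{itemize}
Throughout, we put
\[
Z_i=\frac{Y_i-a_i}{\lambda_i}=T+\sigma\eps_i,\qquad \Delta=|\eps_2-\eps_3|,\qquad D=|Z_2-Z_3|=\sigma\Delta.
\]

\section{Identification}\label{sec_id}
\subsection{Three Items Suffice}
A tilde marks the quantities of a second model. Our main result is the following.

\begin{theorem}\label{main}
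Let $k\ge3$, and suppose that two models satisfying (\ref{model}) and (\ref{norm}) give the same distribution of ${\bf Y}$.
\begin{itemize}
\item[(a)] They have the same $a_i,\lambda_i,v_i$, and $\E\sigma^{2j}=\E\wt\sigma^{2j}$ in $(0,\infty]$ for every integer $j\ge1$. In particular, one is homogeneous if and only if the other is.
\item[(b)] They have the same law of $\sigma$, and hence the same $F$, if any one of the following holds:
\begin{itemize}
\item[(B1)] $\sigma^2$ or $\Delta^2$ is determinate;
\item[(B2)] $M_\sigma$ and $M_{\wt\sigma}$ have no zeros in $\mathbb S$;
\item[(B3)] $k\ge4$.
\end{itemize}
\item[(c)] If, in addition to one of (B1)--(B3), the characteristic function of each $\eps_i$ is nonzero on a dense set, then the two models coincide.
\end{itemize}
\end{theorem}

Condition (B1) restricts only one of the two models. By Carleman's criterion, it holds if $\sigma$ has a finite exponential moment, or if $|\eps_2|$ and $|\eps_3|$ do. Thus every model with bounded scores, and every model with normal errors, is identified among all models with finite variances. Condition (B2) is the analogue of Kotlarski's nonvanishing assumption. It allows lognormal, inverse gamma and Pareto scales, together with arbitrary errors of finite variance.

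The proof rests on two lemmas. The first expresses a moment of the unobserved scale through the scores.

\begin{lemma}\label{key}
Let ${\rm Re}\,z\ge0$. Suppose that $\E|Z_i|^{{\rm Re}\,z+2}<\infty$ for $i\le3$ and that $\E D^{z+1}\ne0$. Put $b(z)=\E[D^z(Z_2-Z_1)]/\E D^{z+1}$. Then
\begin{equation}
\E\left[D^zZ_1\{Z_1-Z_2+b(z)D\}\right]=v_1M_\sigma(z+2)M_\Delta(z).
\label{identity}
\end{equation}
\end{lemma}
\begin{proof}
Let $q={\rm Re}\,z+2$. Since $T=\E[Z_1|T,\sigma]$, we have $T\in L^q$. Then $\sigma\eps_i\in L^q$, and independence gives $\sigma,\eps_i\in L^q$ for $i\le3$. So all expectations below exist.

By independence and $\E\eps_1=0$,
\[
\E[D^z(Z_2-Z_1)]=M_\sigma(z+1)\E[\Delta^z\eps_2],\qquad \E D^{z+1}=M_\sigma(z+1)\E\Delta^{z+1}.
\]
Hence $\xi=\Delta^z\{\eps_2-b(z)\Delta\}$ has mean zero. It is also independent of $(T,\sigma,\eps_1)$. The left side of (\ref{identity}) equals
\[
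\E\left[\sigma^{z+1}(T+\sigma\eps_1)(\Delta^z\eps_1-\xi)\right].
\]
The terms containing $\xi$ vanish, and so does the term containing $T\eps_1$. What remains is $\E[\sigma^{z+2}\Delta^z\eps_1^2]$, which is the right side.
\end{proof}

Dividing (\ref{identity}) by $\E D^z=M_\sigma(z)M_\Delta(z)$ removes the unknown law of $\Delta$ and leaves $v_1M_\sigma(z+2)/M_\sigma(z)$. For imaginary $z$ this uses only second moments. The next lemma shows what the ratio determines.

\begin{lemma}\label{diff}
Let $U,\wt U\ge0$ have Mellin transforms $M,\wt M$. Suppose that $0<\E U^2=\E\wt U^2<\infty$ and
\begin{equation}
M(2+\ii y)\wt M(\ii y)=\wt M(2+\ii y)M(\ii y)\qquad\text{for all real }y.
\label{fe}
\end{equation}
Then $\E U^{2j}=\E\wt U^{2j}$ in $(0,\infty]$ for all integers $j\ge1$. If $M$ and $\wt M$ have no zeros in $\mathbb S$, then $U$ and $\wt U$ have the same law.
\end{lemma}
\begin{proof}
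Take $U$ and $\wt U$ independent. By (\ref{fe}), the finite measures
\[
A\mapsto\E[U^2;\,U\wt U>0,\ \log(U\wt U)\in A],\qquad
A\mapsto\E[\wt U^2;\,U\wt U>0,\ \log(U\wt U)\in A]
\]
have the same Fourier transform, so they are equal. Integrating $e^{2jx}$ against them gives
\[
\E U^{2j+2}\,\E\wt U^{2j}=\E U^{2j}\,\E\wt U^{2j+2}\quad\text{in }(0,\infty].
\]
If the moments of order $2j$ are equal and finite, those of order $2j+2$ are therefore equal. If both are infinite, so are all higher moments. The first claim follows by induction.

For the second claim, rescale so that $\E U^2=1$. Then $|M|,|\wt M|\le1$ on $\mathbb S$. Let $\ell$ and $\wt\ell$ be the continuous logarithms of $M$ and $\wt M$ that are real on $[0,2]$, and put $f=\ell-\wt\ell$. By (\ref{fe}), the continuous function $f(2+\ii y)-f(\ii y)$ takes values in $2\pi\ii\mathbb Z$. It is real at $y=0$, so it is zero. By Morera's theorem, $f$ extends to an entire function of period 2.

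We now bound its growth. By the Schwarz lemma, an analytic function $g$ on the unit disc with ${\rm Re}\,g\ge0$ and $g(0)$ real satisfies $|g(w)|\le4g(0)/(1-|w|^2)$. Apply this to $-\ell$ and $-\wt\ell$ through the conformal map $w=(e^{\ii\pi z/2}-\ii)/(e^{\ii\pi z/2}+\ii)$, which sends $z=1$ to $0$. With periodicity, this gives
\[
|f(x+\ii y)|\le\frac{Ce^{\pi|y|/2}}{|\sin(\pi x/2)|}.
\]
The function $|f|^{1/2}$ is subharmonic, and $|\sin(\pi x/2)|^{-1/2}$ is locally integrable. Averaging over unit discs yields $|f(x+\ii y)|\le C'e^{\pi|y|/2}$ everywhere.

The Fourier coefficients $c_l=\frac12\int_0^2f(x+\ii y)e^{-\ii\pi l(x+\ii y)}dx$ do not depend on $y$, and $|c_l|\le C'e^{\pi|y|/2+\pi ly}$. Letting $ly\to-\infty$ shows that $c_l=0$ for every integer $l\ne0$. So $f$ is constant and equal to $f(2)=0$. Hence $M=\wt M$.
\end{proof}

In the proof below, case (B3) and the passage from error differences to errors follow the classical argument of Kotlarski (1967\cite{kotl}).

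\begin{proof}[Proof of Theorem \ref{main}]
(a) We have $\E Y_i=a_i$, ${\rm Cov}(Y_i,Y_l)=\lambda_i\lambda_l$ for $i\ne l$, and $\Var(Y_i)=\lambda_i^2(1+v_i)$. Since $k\ge3$ and $\lambda_i>0$, these determine $a_i,\lambda_i,v_i$. So $(Z_1,\dots,Z_k)$ has the same law in both models. In particular,
\begin{equation}
M_\sigma(z)M_\Delta(z)=M_{\wt\sigma}(z)M_{\wt\Delta}(z),\qquad z\in\mathbb S.
\label{one}
\end{equation}
By (\ref{dense}) for $D$, Lemma \ref{key} applies at $z=\ii y$ for a dense set of $y$. The left side of (\ref{identity}) is the same in both models. By continuity,
\begin{equation}
M_\sigma(2+\ii y)M_\Delta(\ii y)=M_{\wt\sigma}(2+\ii y)M_{\wt\Delta}(\ii y),\qquad y\in\mathbb R.
\label{two}
\end{equation}
Cross-multiply (\ref{two}) with (\ref{one}) at $z=\ii y$, and cancel $M_\Delta(\ii y)M_{\wt\Delta}(\ii y)$. This gives (\ref{fe}) for the pair $(\sigma,\wt\sigma)$, and Lemma \ref{diff} proves (a).

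(b) If $\sigma^2$ is determinate, use (a). Under (B2), use the second part of Lemma \ref{diff}.

Suppose that $\Delta^2$ is determinate. Cross-multiply (\ref{two}) with (\ref{one}) at $z=2+\ii y$, and cancel $M_\sigma(2+\ii y)M_{\wt\sigma}(2+\ii y)$. This gives (\ref{fe}) for $(\Delta,\wt\Delta)$, and both have second moment $v_2+v_3$. By Lemma \ref{diff} and determinacy, they have the same law. Cancelling $M_\Delta$ in (\ref{one}) gives $M_\sigma=M_{\wt\sigma}$.

Under (B3), let $\Delta'=|\eps_1-\eps_4|$. For real $z,w\in(0,1)$,
\[
\E[D^z|Z_1-Z_4|^w]=M_\sigma(z+w)M_\Delta(z)M_{\Delta'}(w)>0.
\]
The mixed derivative of the logarithm is $(\log M_\sigma)''(z+w)$. So $\log M_\sigma-\log M_{\wt\sigma}$ is affine on $[0,2]$. It vanishes at 2 by (\ref{norm}), and at 0 by (\ref{fe}) with $y=0$. Hence $M_\sigma=M_{\wt\sigma}$ on $[0,2]$, and therefore on $\mathbb S$.

(c) Let $X=(\eps_1-\eps_3,\eps_2-\eps_3)$, so that $\sigma X=(Z_1-Z_3,Z_2-Z_3)$. For a bounded Borel function $g$ on the unit circle, put $\psi(x)=g(x/|x|)|x|^{\ii y}$ and $\psi(0)=0$. Then $\E\psi(\sigma X)=M_\sigma(\ii y)\E\psi(X)$. By (b) and cancellation, $\E\psi(X)=\E\psi(\wt X)$ for all $g$ and $y$. Thus the laws of $X$ and $\wt X$ agree away from the origin, and hence everywhere. In terms of the characteristic functions $\phi_i$ of the errors,
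\[
\phi_1(t_1)\phi_2(t_2)\phi_3(t_3)=\wt\phi_1(t_1)\wt\phi_2(t_2)\wt\phi_3(t_3)\quad\text{whenever }t_1+t_2+t_3=0.
\]

Put $g_i=\wt\phi_i/\phi_i$ on the open dense set $O_i=\{\phi_i\ne0\}$. For any $t_1$ there are $t_2\in O_2$ and $t_3\in O_3$ with $t_1+t_2+t_3=0$, and likewise for the other indices. It follows first that $g_i$ has no zero in $O_i$. Next, near any $t_1$, the formula $g_1(t)=1/\{g_2(t_2)g_3(-t-t_2)\}$ extends $g_1$ continuously and without zeros. The same holds for $g_2$ and $g_3$. By continuity, $g_1(t_1)g_2(t_2)g_3(t_3)=1$ whenever $t_1+t_2+t_3=0$.

As $g_i(0)=1$, we obtain $g_1(t)=g_2(t)=1/g_3(-t)$ and $g_1(s+t)=g_1(s)g_1(t)$. So $g_1(t)=e^{\gamma t}$, and the zero means force $\gamma=0$. The first three error laws therefore agree in the two models. Other triples of items give the remaining ones.

Finally, $\E[g(Z_1)D^{\ii y}]=M_\Delta(\ii y)\E[g(Z_1)\sigma^{\ii y}]$ for bounded Borel $g$ on $\mathbb R$. Cancellation determines the law of $(Z_1,\sigma)$ on $\{\sigma>0\}$, and the law of $Z_1$ determines the part on $\{\sigma=0\}$. For almost every $s$ and all $t$,
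\[
\E[e^{\ii tZ_1}|\sigma=s]=\phi_1(ts)\,\E[e^{\ii tT}|\sigma=s].
\]
Since $\phi_1(ts)\ne0$ for a dense set of $t$, this determines the law of $T$ given $\sigma$.
\end{proof}

\subsection{Limits of Identification}
Neither the third item nor the common shape of the errors across subjects can be dropped.

\begin{theorem}\label{limits}
(a) For $k=2$, there are two models with the same distribution of ${\bf Y}$, both satisfying (B1) and the condition in Theorem \ref{main}(c), such that $\alpha_p=2/3$ for every subject in the first and $\alpha_p$ has a positive density on $(0,1)$ in the second.

(b) Suppose only that, given the subject, the errors $Z_i-T$ are independent, identically distributed and symmetric with variance $\sigma^2$. Then no finite $k$ identifies $F$, even for bounded scores.
\end{theorem}
\begin{proof}
(a) Let $E_0,E_1,E_2$ be standard exponential, $U_1,U_2$ uniform on $(0,1)$, and $R$ gamma with shape 3 and scale 1, all independent. Put
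\[
Y_i=E_0+E_i,\qquad \wt Y_i=E_0/2+RU_i,\qquad i=1,2.
\]
The minimum and range of $(E_1,E_2)$ are independent exponentials with means $1/2$ and $1$. The three spacings of $(U_1,U_2)$, multiplied by $R$, are independent standard exponentials. So in both cases the minimum and range of the scores have the law of $(E_0/2+E_1,E_2)$. Both pairs are exchangeable, and therefore have the same law.

In both models $a_i=2$ and $\lambda_i=v_i=1$. The first has $T=E_0-1$, $\sigma=1$ and $\eps_i=E_i-1$. The second has $\wt T=(E_0+R)/2-2$, $\wt\sigma=R/\sqrt{12}$ and $\wt\eps_i=\sqrt{12}(U_i-1/2)$. Both scales have exponential moments, and the characteristic functions of the errors have at most isolated zeros. The claim follows from $\alpha(s)=2/(2+s)$.

(b) Let $T$ be a random sign independent of everything else, and let $\sigma^2\in[0,2]$. Let each error equal $\pm\sqrt2$ with probability $\sigma^2/4$ each, and $0$ otherwise. The law of ${\bf Y}$ depends only on the first $k$ moments of $\sigma^2$. These are the same for the densities $1/2$ and $\{1+P_{k+1}(s-1)\}/2$ on $[0,2]$, where $P_{k+1}$ is the Legendre polynomial.
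\end{proof}

\section{Estimation}\label{sec_est}
From now on $k\ge3$. As in Liu, Hu and Zhou (2017\cite{liu}), we solve three sets of estimating equations in turn. The first set estimates the intercepts:
\begin{equation}
\sum_{p=1}^n(Y_{ip}-a_i)=0,\qquad 1\le i\le k.
\label{e1}
\end{equation}
The second set estimates the loadings and the average error variances:
\begin{equation}
\begin{split}
&\sum_{p=1}^n\{(Y_{ip}-a_i)(Y_{lp}-a_l)-\lambda_i\lambda_l\}=0,\qquad (i,l)\in\{(2,3),(1,2),\dots,(1,k)\},\\
&\sum_{p=1}^n\{(Y_{ip}-a_i)^2-\lambda_i^2(1+v_i)\}=0,\qquad 1\le i\le k.
\end{split}
\label{e2}
\end{equation}
For an integer $J\ge2$, the third set is, for $1\le j<J$,
\begin{equation}
\begin{split}
&\sum_{p=1}^nD_p^{2j}(Z_{1p}-Z_{2p}+b_jD_p)=0,\\
&\sum_{p=1}^nD_p^{2j}\{Z_{1p}(Z_{1p}-Z_{2p}+b_jD_p)-v_1r_j\}=0,
\end{split}
\label{e3}
\end{equation}
where $Z_{ip}$, $D_p$ and $v_1$ are evaluated at the earlier estimates. By Lemma \ref{key}, the population solution is $b_j=b(2j)$ and $r_j=m_{j+1}/m_j$. We therefore put
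\[
\wh m_1=1,\qquad \wh m_{j+1}=\wh r_1\cdots\wh r_j.
\]
Every step has a closed form. If the equations have no unique solution with all $\wh\lambda_i,\wh v_i>0$, we set every estimate to 1. The statistic $\wh r_1-1$ estimates $\Var(\sigma^2)$ and serves to test homogeneity.

To estimate $F$ when $\sigma\le B$, we match moments, as in Kong and Valiant (2017\cite{kong}) and Wu and Yang (2020\cite{wu}). Let $\wh H$ minimize
\begin{equation}
\max_{1\le j\le J}\left|\int s^jdH'(s)-\wh m_j\right|
\label{lp}
\end{equation}
over the probability laws $H'$ on the grid $\{0,B^2/n,2B^2/n,\dots,B^2\}$. This is a linear program, and we take the solution of least Euclidean norm. Let $\wh F$ be the image of $\wh H$ under the function (\ref{alpha}) computed with $\wh\lambda_i$ and $\wh v_i$.

\section{Asymptotic Property of Estimators}\label{sec_asy}
\subsection{Asymptotic Normality}
Collect the parameters in $\zeta=(a,\lambda,v,b,r)$, and write (\ref{e1})--(\ref{e3}) jointly as $\sum_p{\bf f}({\bf Y}_p;\zeta)=0$. At the true value, let ${\bf\Gamma}=\E[\partial{\bf f}/\partial\zeta^T]$ and ${\bf\Sigma}=\E[{\bf f}{\bf f}^T]$.

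\begin{theorem}\label{clt}
Fix $J$ and suppose that $\E|Y_i|^{4J}<\infty$ for all $i$. Then ${\bf\Gamma}$ is invertible, and $\sqrt n(\wh\zeta-\zeta)$ converges in law to ${\rm N}({\bf0},{\bf\Gamma}^{-1}{\bf\Sigma}{\bf\Gamma}^{-T})$. The sample versions of ${\bf\Gamma}$ and ${\bf\Sigma}$ at $\wh\zeta$ are consistent.
\end{theorem}

Whenever the relevant limiting variance is positive, this gives a confidence interval for $m_j$ and a Wald test of homogeneity, with no assumption on the shape of the errors. The expansion is the standard one (Newey and McFadden, 1994\cite{newe}), and we verify its conditions.

\begin{proof}
Only powers of $D$ of order at least 2 occur in ${\bf f}$, so ${\bf f}$ is continuously differentiable in $\zeta$. Near the true value, ${\bf f}$ and its derivative are bounded by $C(1+|{\bf Y}|)^{2J}$, which is square integrable. The uniform law of large numbers therefore applies to ${\bf f}$, to its derivative and to ${\bf f}{\bf f}^T$.

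Each estimator is a continuous function of sample means evaluated at earlier estimators, with nonzero limiting denominators. Hence $\wh\zeta$ is consistent, and so are the two sample matrices.

In the order $(a,\lambda,v,b,r)$, the matrix ${\bf\Gamma}$ is block triangular. The blocks for $a,v,b,r$ are diagonal, with nonzero entries $-1$, $-\lambda_i^2$, $\E D^{2j+1}$ and $-v_1\E D^{2j}$. A null vector $u$ of the block for $\lambda$ satisfies $u_i/\lambda_i+u_l/\lambda_l=0$ for each pair in (\ref{e2}). The pairs within $\{1,2,3\}$ force $u_1=u_2=u_3=0$, and then $u=0$. So ${\bf\Gamma}$ is invertible. A mean value expansion gives
\[
\sqrt n(\wh\zeta-\zeta)=-{\bf\Gamma}^{-1}n^{-1/2}\sum_{p=1}^n{\bf f}({\bf Y}_p;\zeta)+o_P(1),
\]
and the central limit theorem finishes the proof.
\end{proof}

\subsection{Optimal Rates and Individual Prediction}
Fix $k\ge3$ and $B\ge3$. Let $\mathcal B$ be the class of models in which $|a_i|$, $|T|$, $\sigma$ and $|\eps_i|$ are at most $B$, $\lambda_i\in[1/B,B]$ and $v_i\ge1/B$. Below, $c$ and $C$ are positive constants that depend only on $(k,B)$ and may change between occurrences.

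\begin{theorem}\label{rate}
(a) For all large $n$,
\[
\frac{c}{\log n}\le\inf_{\wh F}\sup_{\mathcal B}\E\,W_1(\wh F,F)\le\frac{C}{\log n}.
\]
The estimator of Section \ref{sec_est} attains the upper bound with $J=\lfloor c\log n\rfloor$. The lower bound holds even if the intercepts, loadings and error laws are revealed.

(b) For each $\delta\in(0,1/2)$ there are positive constants $c_\delta,C_\delta$, also depending on $(k,B)$, such that the following holds on $\mathcal B$ for large $n$. A test that rejects homogeneity for large $\wh r_1$ has both error probabilities at most $\delta$ against $\Var(\alpha_p)\ge C_\delta n^{-1/2}$. Against $\Var(\alpha_p)\ge c_\delta n^{-1/2}$, the two worst-case error probabilities of any test sum to at least $1-\delta$.

(c) There are functions $\wh g_n$, computed from ${\bf Y}_1,\dots,{\bf Y}_n$, such that for every model in $\mathcal B$ and a new subject $p$,
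\[
\E\{\wh g_n({\bf Y}_p)-\E[\alpha_p|{\bf Y}_p]\}^2\longrightarrow0.
\]
\end{theorem}

By part (a), three items with unknown errors give the same minimax rate as any fixed number of items with known errors. The lower bounds use Le Cam's two-point method (Tsybakov, 2009\cite{tsyb}).

\begin{proof}
On $[0,B^2]$ we have $c\le|\alpha'(s)|\le C$. In particular, $c\Var(\sigma^2)\le\Var(\alpha_p)\le C\Var(\sigma^2)$.

\emph{Step 1: a deviation bound.} Let $\vartheta=(a,\lambda,v)$. We claim that for $J\ge2$ and $0<x\le1$,
\begin{equation}
{\rm P}\Big(|\wh\vartheta-\vartheta|+\max_{j\le J}|\wh m_j-m_j|>x\Big)\le\frac{C^J}{nx^2}.
\label{dev}
\end{equation}
The estimators use the sample means of $Y_i$, of $Y_iY_l$, and of
\[
D^{2j},\quad D^{2j+1},\quad D^{2j+1}Z_1,\quad D^{2j}(Z_1-Z_2),\quad D^{2j}Z_1(Z_1-Z_2),\qquad 1\le j<J.
\]
In a fixed neighbourhood of the true $(a,\lambda)$, these functions are bounded by $C^J$ and are $C^J$-Lipschitz in $(a,\lambda)$. By Chebyshev's inequality, with probability at least $1-C^J/(n\eta^2)$ all their sample means at the true value are within $\eta$ of their expectations.

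Work on this event, with $\eta\le C^{-J}$ for a large $C$. Then $|\wh\vartheta-\vartheta|\le C\eta$, so the sample means at $(\wh a,\wh\lambda)$ are within $C^J\eta$ of the same expectations. The population denominators in (\ref{e3}) are at least $C^{-J}$, by Jensen's inequality and $\E D^2=v_2+v_3\ge2/B$. Hence $|\wh r_j-r_j|\le C^J\eta$. Since $r_j\le B^2$, taking products gives $|\wh m_j-m_j|\le C^J\eta$. The choice $\eta=xC^{-J}$, with $C$ large enough, proves (\ref{dev}).

\emph{Step 2: upper bounds.} For (b), use (\ref{dev}) with $J=2$ and $x=C/\sqrt{n\delta}$. Reject when $\wh r_1-1>x$. Both error probabilities are at most $\delta$ against $\Var(\sigma^2)>2x$.

For (a), let $H$ be the law of $\sigma^2$, and work outside the event in (\ref{dev}) with $x=n^{-1/4}$. Rounding $H$ to the grid changes its first $J$ moments by at most $JB^{2J}/n$. By (\ref{lp}), the first $J$ moments of $\wh H$ and $H$ therefore differ by at most $2x+JB^{2J}/n$.

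Let $g$ be 1-Lipschitz on $[0,B^2]$ with $g(0)=0$. By Jackson's theorem, $g$ is uniformly within $C/J$ of a polynomial of degree at most $J$. This polynomial is bounded by $C$, so its Chebyshev coefficients are bounded by $C$ and its monomial coefficients have absolute sum at most $C^J$. The dual formula for $W_1$ gives
\[
W_1(\wh H,H)\le C/J+C^Jn^{-1/4}.
\]
The function (\ref{alpha}) is Lipschitz in $s$ and locally Lipschitz in $\vartheta$, uniformly over $\mathcal B$. So the same bound holds for $W_1(\wh F,F)$. Choose $J=\lfloor c\log n\rfloor$ with $c$ so small that $C^J\le n^{1/8}$. The exceptional event has probability at most $n^{-3/8}$, and $W_1(\wh F,F)\le1$ always. This proves the upper bound.

\emph{Step 3: lower bound in (a).} Put
\[
N=\lceil3\log n\rceil,\qquad K=2\sqrt{\log n},\qquad \tau=\frac1{K\sqrt k},\qquad h=\frac{\tau}{\sqrt N}.
\]
Then $h\ge c/\log n$, and $(N+1)h\le1$ for large $n$. With $\delta_u$ the point mass at $u$, define
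\[
\mu=(\delta_h-\delta_0)^{*N}*(e^{-2h}\delta_h-\delta_0).
\]
The weights of $\mu$ at $0,h,\dots,(N+1)h$ alternate in sign, and their absolute values sum to $2^N(1+e^{-2h})$. Also $\int d\mu=\int e^{2u}d\mu=0$. Let $Q_+$ and $Q_-$ be the positive and negative parts of $\mu$, normalized to be probability laws. Their supports are at distance $h$, and they give the same value $\rho^2$ to $\int e^{2u}dQ_\pm$.

Take $a_i=0$, $\lambda_i=1$, $\sigma=e^U/\rho$ and $\eps_i=\xi_ie^{G_i/K}$. Here $U\sim Q_\pm$, the variables $T$ and $\xi_i$ are random signs, and $G_i$ is standard normal conditioned on $|G_i|\le K$. All are independent. Then $1/e\le\sigma\le e$, $|\eps_i|\le e$ and $v_i\ge1$. So both models lie in $\mathcal B$, and they differ only in the law of $\sigma$. The supports of their laws $F_\pm$ are at least $ch$ apart, so $W_1(F_+,F_-)\ge c/\log n$.

The scores are $Y_i=T+\xi_i\exp(U+G_i/K)/\rho$. Removing the conditioning on the $G_i$ changes the law of ${\bf Y}$ by at most $2kn^{-2}$ in total variation. After this removal, the vector $(U+G_i/K)_{i\le k}$ is determined by its average and its residuals. The residuals are independent of the average, and their law does not involve $Q_\pm$. The average has density $Q_\pm*\varphi_\tau$, where $\varphi_\tau$ is the ${\rm N}(0,\tau^2)$ density.

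An $N$th difference of $\varphi_\tau$ with step $h$ has $L^1$ norm at most $h^N\|\varphi_\tau^{(N)}\|_1$. The second moment of the Hermite polynomial gives $\|\varphi_\tau^{(N)}\|_1\le\tau^{-N}\sqrt{N!}$. Hence the total variation distance between the two laws of the average is
\[
\frac{\|\mu*\varphi_\tau\|_1}{2^N(1+e^{-2h})}\le\Big(\frac h{2\tau}\Big)^N\sqrt{N!}\le2^{-N}\le n^{-2}.
\]
The two laws of the whole sample are thus within $(4k+1)/n$ in total variation. The two-point bound gives a risk of at least $c/\log n$.

\emph{Step 4: lower bound in (b).} Keep $a_i,\lambda_i,T$ and $\xi_i$ as in Step 3. Take $\eps_i=\xi_ie^{G_i}$, where the $G_i$ now have a fixed density $g^4$ with $g$ smooth and supported in $[0,1]$. Compare $\sigma^2=1$ with $\sigma^2=1\pm t$, each sign having probability $1/2$, where $0<t\le1/2$. Both models lie in $\mathcal B$. In the second, $\Var(\alpha_p)\ge ct^2$, and $U=\log\sigma$ satisfies $|U|\le t$ and $|\E U|\le t^2$.

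Put $w_u(x)=\prod_ig(x_i-u)$. The vector $(\log\sigma+G_i)_{i\le k}$ has density $w_0^4$ in the first model and $\E w_U^4$ in the second. Taylor's formula gives $|w_U-w_0|\le Ct$ and $|\E w_U-w_0|\le Ct^2$. Expanding the fourth power,
\[
|\E w_U^4-w_0^4|\le C(w_0^2t^2+t^4).
\]
Treating $|w_0|\ge t$ and $|w_0|<t$ separately, we get $|(\E w_U^4)^{1/2}-w_0^2|\le Ct^2$. Both densities are supported in a fixed cube, so the squared Hellinger distance for one subject is at most $Ct^4$. The total variation distance for the sample is then at most $C\sqrt n\,t^2$. Taking $t^2=\delta/(C\sqrt n)$ proves the claim.

\emph{Step 5: proof of (c).} With weak convergence of the component laws, $\mathcal B$ is a compact metrizable space. The map from a model to the law of ${\bf Y}$ is continuous. It is injective by Theorem \ref{main}(c), since $\sigma$ is bounded and the errors have entire characteristic functions. Its inverse is therefore uniformly continuous for $W_1$.

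From a countable dense subset of $\mathcal B$, choose the first model $\wh\pi$ whose law of ${\bf Y}$ minimizes the $W_1$ distance to the empirical law up to $1/n$. The scores lie in a fixed cube, so the empirical law is uniformly consistent. Hence $\wh\pi$ converges in probability to the true model $\pi$, uniformly over $\mathcal B$.

For $L\ge1$, let $g_{L,\pi}$ be the polynomial of degree at most $L$ that minimizes
\[
\E_\pi\{\alpha_p-g({\bf Y}_p)\}^2+\|g\|^2/L,
\]
where $\|g\|$ is the Euclidean norm of the coefficients. This ridge solution is continuous in $\pi$, and so uniformly continuous. For each $L$, the maximum of $|g_{L,\wh\pi}-g_{L,\pi}|$ on the cube thus tends to zero in probability, uniformly over $\mathcal B$. The same is true along some deterministic sequence $L_n\to\infty$.

Polynomials are dense in $L^2$ of the law of ${\bf Y}$, so $g_{L,\pi}({\bf Y}_p)\to\E[\alpha_p|{\bf Y}_p]$ in $L^2$. Taking $\wh g_n$ to be $g_{L_n,\wh\pi}$ truncated to $[0,1]$ proves (c).
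\end{proof}

\section{Discussion}\label{sec_dis}
Differences in reliability between subjects can be separated from non-normality of the errors in a single administration of a test, without covariates. Under model (\ref{model}), the number of items matters as follows:
\begin{itemize}
\item With two items, a homogeneous population and a very heterogeneous one can give the same distribution of scores.
\item With three items, homogeneity and all moments of the error variance are always identified. The distribution of alpha is identified under (B1) or (B2).
\item With four or more items, the distribution of alpha is always identified.
\end{itemize}
The three-score design analyzed by Liu, Hu and Zhou (2017\cite{liu}) is therefore the shortest in which homogeneity can be tested without specifying the error laws. The test uses only the scores, so missing covariates do not affect it. We have not reanalyzed their data or run simulations.

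One case remains open. We have not determined whether three items identify the whole law of $\sigma$ when both (B1) and (B2) fail. A counterexample would need both $\sigma$ and $\Delta$ to have no exponential moment.

There are also practical limitations. Model (\ref{model}) suits continuous scores or subscale totals better than single binary items, and Theorem \ref{limits}(b) shows that some restriction on the shape of the errors is unavoidable. The predictor in Theorem \ref{rate}(c) is consistent, but we give no rate for it. Finally, the rate for the full distribution is logarithmic in the worst case. In samples of ordinary size, $\Var(\sigma^2)$ and the test of homogeneity are likely to be the most useful summaries.

\end{document}
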